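# Gradient Sampling with radius resets: polylogarithmic complexity in the sampling radius for semialgebraic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient Sampling (GS) methods look for a point at which a convex combination of gradients, taken within distance $\varepsilon$, has norm at most $\nu$. Maleknia and Shamsi bounded the number of serious iterations of their Ideal direction variant by $O(1/(\nu\varepsilon))$. We show that this bound is attained even on a weighted $\ell_1$ norm in the plane. We then modify the method so that the sampling radius is reset whenever a leading binary digit of the achieved decrease changes. On every semialgebraic Lipschitz function that is bounded below, the new method makes $O(\nu^{-1}\log^C(1/\varepsilon))$ serious iterations, where $C$ depends only on the dimension and the description complexity of the function. No convexity, growth or nondegeneracy condition is needed, and the starting point is arbitrary. The expected number of null iterations is also polylogarithmic in $1/\varepsilon$. A deterministic version solves no quadratic subproblem and uses $\nu^{-1}\operatorname{polylog}(1/(\nu\varepsilon))$ evaluations in total. The factor $\nu^{-1}$ is unavoidable for methods that descend along line segments.

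## 1 Introduction

We study the cost of finding an approximately stationary point of the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is $L$-Lipschitz and bounded below, but neither smooth nor convex. The gradients of such a function need not be small near a minimizer. Following Goldstein [14], one therefore asks for a convex combination of subgradients, taken within a radius $\varepsilon$, whose norm is at most a tolerance $\nu$.

The Gradient Sampling (GS) method of Burke, Lewis and Overton [4] forms such combinations from random samples by solving a Quadratic Problem (QP). Kiwiel [17] strengthened its convergence theory and introduced a limited line search; see [3] for a survey. Maleknia and Shamsi [23] proposed the Ideal direction, which often avoids the QP. They proved that their method, called GSI, makes $O(\Delta/(\nu\varepsilon))$ serious iterations, where $\Delta$ bounds the initial optimality gap.

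The same count underlies the general complexity theory. The randomized methods of Zhang et al. [25] and Davis et al. [9] use $\tilde O(\Delta L^2/(\varepsilon\nu^3))$ evaluations, and Kornowski [19] gave a matching lower bound in high dimension. In fixed dimension, cutting planes improve the power of $\nu$ but keep the factor $1/\varepsilon$ [9]. Kong and Lewis [18] obtained a deterministic bound of order $\varepsilon^{-1}\nu^{-4}$ for functions with a finite nonconvexity modulus. On general Lipschitz functions, deterministic methods need $(L/\nu)^{\Omega(n)}$ evaluations [11, 20]. Rates for the subgradient method on semialgebraic functions are studied in [6].

In practice, GS often reaches very small radii far sooner than these bounds suggest. The existing explanations are local and need additional structure. Helou, Santos and Simões [16] treat nondegenerate minimizers of finite max-functions. Davis and Jiang [10] search over many radii at each iteration and prove nearly linear convergence near minimizers with quadratic growth and a smooth substructure. Gebken [13] assumes growth and higher-order semismoothness conditions. To our knowledge, no GS method has a global bound that is polylogarithmic in $1/\varepsilon$ and holds for all semialgebraic Lipschitz functions.

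In this paper we prove such a bound. We keep the directions of GSI and change how its parameters are managed. The radius is reset after sufficient progress, the tolerance increases slightly as the radius decreases, and the Armijo parameter is close to one. For every outcome of the sampling, the number of serious iterations is then

$$O\!\left(\frac L\nu\,\log^{C}\Big(4+\frac{\Delta}{L\varepsilon}\Big)\right). \tag{2}$$

For semialgebraic $f$, the exponent $C$ depends only on $n$ and on the number and degrees of the polynomials describing $f$. We also bound the null iterations, whose number is usually only shown to be finite [2, 23]. Finally, we give a deterministic version without any QP whose total number of evaluations obeys (2) up to logarithmic factors.

The proof compares two slopes. Serious steps descend with slope nearly equal to their tolerance or larger. In contrast, the points that are stationary for a slightly smaller tolerance form a few sets on which $f$ has a smaller slope, up to an error proportional to the radius. A run of serious steps can therefore meet these sets only near a few function values. This geometric statement is in the spirit of Yomdin's quantitative Sard theorem [24] and rests on a decomposition theorem of Kurdyka and Parusiński [22]. We combine the different radii by counting patterns of exceptional scales, an idea borrowed from Cheeger and Naber [5].

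Section 2 collects preliminaries, and Sect. 3 recalls GS and GSI. Section 4 studies the set of approximately stationary points. The method and its analysis are given in Sect. 5. Section 6 contains two worst-case examples, and Sect. 7 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for the closed ball and $\partial f$ for the Clarke subdifferential [7]. For $r>0$, let

$$\partial_r f(x):=\operatorname{co}\bigcup_{y\in B(x,r)}\partial f(y),\qquad \rho_r(x):=\operatorname{dist}\big(0,\partial_r f(x)\big).$$

The set $\partial_r f(x)$ is a compact subset of $B(0,L)$. With $\partial_0f:=\partial f$, the map $(x,r)\mapsto\partial_rf(x)$ has a closed graph. Thus $\rho_r(x)$ is lower semicontinuous in $x$. It is also nonincreasing in $r$.

**Definition 2.1.** A point $x$ is *$(\nu,\varepsilon)$-stationary* if $\rho_\varepsilon(x)\le\nu$.

Throughout, *definable* means definable in a fixed polynomially bounded o-minimal structure on the real field [12]. The reader may take it to mean semialgebraic. Globally subanalytic sets form another example, which allows analytic functions restricted to compact boxes. We use three standard properties:

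- Sets described by first-order formulas in definable sets are definable.
- Every definable $h:(0,\infty)\to\mathbb R$ satisfies $|h(t)|\le t^N$ for some $N$ and all large $t$ (*polynomial boundedness*).
- The members of a definable family of subsets of $\mathbb R$ are unions of a uniformly bounded number of intervals, possibly degenerate (*uniform finiteness*).

Here a *definable family* is the collection of fibers of one definable set. A family of functions is definable if the family of their graphs is.

**Assumption 2.1.** The function $f:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz, is bounded below, and belongs to a definable family $\mathcal F$.

A single definable function forms such a family. So do all functions whose graphs are described by a given number of polynomials of a given degree. Assumption 2.1 is in force in Sects. 3–5. Unless stated otherwise, a *constant* depends only on $\mathcal F$, and hence may depend on $n$. It does not depend on $f$, $L$, the starting point or any tolerance. By Carathéodory's theorem, $\partial f$, $\partial_rf$ and $\rho_r$ are definable uniformly in $f$ and $r$.

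We need two further known results.

**Lemma 2.1 ([22]).** *For every definable family of subsets of $\mathbb R^N$ there is a number $M$ with the following property. Each member is a union of at most $M$ sets, in each of which any two points $w,w'$ are joined by a rectifiable curve of length at most $M\|w-w'\|$.*

**Lemma 2.2 ([8, Theorem 5.8]).** *Let $f$ be definable and locally Lipschitz, and let $y(\cdot)$ be an absolutely continuous curve. Then, for almost every $s$,*

$$(f\circ y)'(s)=\langle \xi,y'(s)\rangle\qquad\text{for all }\xi\in\partial f(y(s)).$$

## 3 Background on the GS and GSI methods

### 3.1 The search directions

Let $f$ be differentiable at $x$. Put $s_0:=x$ and sample $s_1,\dots,s_m$ independently and uniformly from $B(x,\varepsilon)$. With probability 1, $f$ is differentiable at these points, and the gradient bundle

$$G^m_\varepsilon(x):=\operatorname{co}\{\nabla f(s_0),\dots,\nabla f(s_m)\}$$

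is contained in $\partial_\varepsilon f(x)$. Its shortest element $g^{\rm s}$ is found by a QP. The *Ideal vector* $g^{\rm I}$ of [23] is the shortest element of the smallest coordinate box containing the bundle. It is computed one coordinate at a time and satisfies $\|g^{\rm I}\|\le\|g^{\rm s}\|\le L$.

GS sets $g:=g^{\rm s}$. GSI sets $g:=g^{\rm I}$ if $\|g^{\rm I}\|>\nu$, and $g:=g^{\rm s}$ otherwise. In both methods, $\|g\|\le\nu$ certifies that $x$ is $(\nu,\varepsilon)$-stationary. If $\|g\|>\nu$, the search direction is $d:=-g/\|g\|$.

### 3.2 Serious and null iterations

Fix $c,\gamma\in(0,1)$ and an initial step $\bar t\ge\varepsilon$; in [23], $\bar t=1$. The limited line search tries $t=\bar t,\gamma\bar t,\gamma^2\bar t,\dots$ as long as $t>\gamma\varepsilon/3$. It accepts the first $t$ with

$$f(x+td)<f(x)-ct\|g\|. \tag{3}$$

The iteration is *serious* if a step is accepted, and *null* otherwise. A serious iteration lowers $f$ by at least $c\gamma\nu\varepsilon/3$, which gives the bound of [23].

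## 4 The set of approximately stationary points

Our first lemma says that $f$ is nearly affine on each of a few pieces of the set where $\partial_rf$ nearly contains a given vector.

**Lemma 4.1.** *There is a constant $K_1\ge1$ such that, for all $v\in\mathbb R^n$ and $r,\omega>0$, the set*

$$S:=\{x:\operatorname{dist}(v,\partial_rf(x))\le\omega\}$$

*is a union of at most $K_1$ sets, on each of which*

$$|f(x)-f(y)-\langle v,x-y\rangle|\le K_1\big(\omega\|x-y\|+Lr\big). \tag{4}$$

*Proof.* By Carathéodory's theorem, $x\in S$ if and only if there are $u_0,\dots,u_n\in B(0,r)$ such that

$$\Big\|\sum_{i=0}^n\lambda_i\xi_i-v\Big\|\le\omega\quad\text{for some }\xi_i\in\partial f(x+u_i)\text{ and convex weights }\lambda_i. \tag{5}$$

Let $\hat S$ be the set of all vectors

$$(\omega x,\;Lu_0,\dots,Lu_n,\;b_0,\dots,b_n),\qquad b_i:=f(x+u_i)-f(x),$$

for which $u_0,\dots,u_n\in B(0,r)$ satisfy (5). These sets form a definable family with parameters $(f,v,r,\omega,L)$. Split $\hat S$ as in Lemma 2.1. The points $x$ that occur in a piece form a subset of $S$, and these subsets cover $S$.

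Let $x$ and $y$ occur in the same piece. Since $|b_i|\le Lr$, the corresponding points of $\hat S$ are joined in $\hat S$ by a curve of length

$$\ell\le M\big(\omega\|x-y\|+4(n+1)Lr\big).$$

Parametrize this curve by arc length, and write $x(s),u_i(s),b_i(s)$ for the associated Lipschitz functions. Apply Lemma 2.2 to the curves $x(s)+u_i(s)$. For almost every $s$ we obtain

$$(f\circ x)'+b_i'=\langle\xi,x'+u_i'\rangle\qquad\text{for all }i\text{ and all }\xi\in\partial f(x+u_i).$$

Fix such an $s$, and average these identities using the $\xi_i$ and $\lambda_i$ from (5). This gives

$$|(f\circ x)'-\langle v,x'\rangle|\le\omega\|x'\|+\max_i\big(L\|u_i'\|+|b_i'|\big)\le3.$$

After integration, the left-hand side of (4) is at most $3\ell$. ∎

Lemma 4.1 already turns the product in the classical bound into a sum for the unmodified GS method.

**Corollary 4.1.** *Suppose that $\{f\le f(x_0)\}$ has diameter at most $R$, and let $\varepsilon\le R$ and $\nu\le L$. With fixed $\varepsilon$ and $\nu$, the number of serious iterations of GS is*

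$$O\!\left(\frac1{c\gamma}\Big(\frac R\varepsilon\log\frac{2L}\nu+\frac L\nu\Big)\right).$$

*Proof.* Consider the serious iterations with $\tau/2<\|g^{\rm s}\|\le\tau$. By Lemma 4.1 with $v=0$ and $\omega=\tau$, they start from function values lying in at most $K_1$ intervals of length $K_1(\tau R+L\varepsilon)$. Each lowers $f$ by at least $c\gamma\varepsilon\tau/6$. Hence there are $O((R/\varepsilon+L/\tau)/(c\gamma))$ of them. Sum over $\tau=2^i\nu$ with $1\le i\le\lceil\log_2(L/\nu)\rceil$. ∎

To remove the term $R/\varepsilon$, we need a version of (4) that loses no constant factor in the slope.

**Corollary 4.2.** *There is a constant $K_2$ such that, for $r>0$ and $0<\eta\le\tau$, the set $\{\rho_r\le\tau\}$ is covered by at most $K_2(\tau/\eta)^n$ sets, on each of which*

$$|f(x)-f(y)|\le(\tau+\eta)\|x-y\|+K_1Lr.$$

*Proof.* Put $\omega:=\eta/K_1$. The ball $B(0,\tau)$ contains an $\omega$-net with at most $(3K_1\tau/\eta)^n$ points. If $\rho_r(x)\le\tau$, then $\operatorname{dist}(v,\partial_rf(x))\le\omega$ for some $v$ in the net. Apply Lemma 4.1 to each such $v$ and use $\|v\|\le\tau$. ∎

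Next, we compare different radii.

**Definition 4.1.** For $\nu>0$, the *profile* of $f$ at $x$ is

$$p(x,r):=\min\Big\{\nu,\ \min\big\{\rho_{2r}(z):\ \|z-x\|\le 4Lr/\nu,\ |f(z)-f(x)|\le Lr\big\}\Big\}.$$

The inner minimum is attained by lower semicontinuity. The profile takes values in $[0,\nu]$ and is nonincreasing in $r$. It changes appreciably at only a few scales.

**Lemma 4.2.** *There is an integer constant $K_3$ such that, for all $x$, $\nu>0$ and $\delta\in(0,1/2]$, the set*

$$E:=\{r>0:\ p(x,r/2)-p(x,r)>\delta\nu\}$$

*is a union of at most $K_3$ intervals, and $\beta/\alpha\le\delta^{-K_3}$ whenever $[\alpha,\beta]\subset E$.*

*Proof.* The sets $E$ form a definable family with parameters $(f,L,\nu,x,\delta)$. The first claim follows from uniform finiteness.

If $[\alpha,\beta]\subset E$, then $E$ contains $\beta,\beta/2,\dots,\beta/2^i$, where $i=\lfloor\log_2(\beta/\alpha)\rfloor$. Adding the corresponding inequalities gives $(i+1)\delta\nu\le\nu$. Therefore $\beta/\alpha\le2^{1/\delta}$.

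Let $h(\delta)$ be the supremum of $1$ and of all these ratios, taken over all $(f,L,\nu,x)$. We have just shown that $h$ is finite. It is also definable and nonincreasing. By polynomial boundedness, $h(\delta)\le\delta^{-K_3}$ for some $K_3$ and all small $\delta$. After enlarging $K_3$, this holds for all $\delta\le1/2$. ∎

## 5 A Gradient Sampling method with radius resets

Let $\varepsilon>0$, $0<\nu\le L$ and $\Delta>f(x_0)-\inf f$. Define

$$J:=\max\Big\{2,\Big\lceil\log_2\frac{\Delta}{L\varepsilon}\Big\rceil\Big\},\qquad \eta:=\frac{\nu}{8J},\qquad c:=1-\frac1{8J}.$$

The method works at *levels* $j=0,\dots,J$, with radius and tolerance

$$\varepsilon_j:=2^{J-j}\varepsilon,\qquad \nu_j:=\frac\nu2+4j\eta .$$

Thus $\varepsilon_J=\varepsilon$, $\nu_J=\nu$ and $\eta\le\nu/16$. For $f(x)\le f(x_0)$, put

$$q_j(x):=\Big\lfloor\frac{f(x_0)-f(x)}{L\varepsilon_j}\Big\rfloor .$$

Then $q_0(x)=0$ and $q_j(x)=\lfloor q_{j+1}(x)/2\rfloor$. In other words, $q_j(x)$ consists of the first $j$ binary digits of $(f(x_0)-f(x))/(L\varepsilon_0)$. If a step changes one of these digits, the level falls back to the number of leading digits that were preserved. This gives Gradient Sampling with Resets (GSR).

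> **Algorithm 1 (GSR).** The inputs are $\varepsilon,\nu,L,\Delta$, a point $x_0$ at which $f$ is differentiable, a sample size $m$, and $\gamma\in(0,1)$. Set $j_0:=0$. For $k=0,1,\dots$, with $j:=j_k$, do the following.
>
> 1. Sample $G^m_{\varepsilon_j}(x_k)$ and set $g_k:=g^{\rm I}$. If $\|g_k\|\le\nu_j$, solve the QP and set $g_k:=g^{\rm s}$.
> 2. If $\|g_k\|\le\nu_j$ and $j=J$, return $x_k$. If $\|g_k\|\le\nu_j$ and $j<J$, set $(x_{k+1},j_{k+1}):=(x_k,j+1)$ and start the next iteration.
> 3. Run the limited line search along $d_k:=-g_k/\|g_k\|$, with radius $\varepsilon_j$ and $\bar t=\varepsilon_0$. If no step is accepted, set $(x_{k+1},j_{k+1}):=(x_k,j)$ and start the next iteration.
> 4. Set $x_{k+1}:=x_k+t_kd_k$, where $t_k$ is the accepted step. If $f$ is not differentiable there, move $x_{k+1}$ to a nearby point of differentiability satisfying
> $$f(x_{k+1})<f(x_k)-c\|g_k\|\max\{t_k,\|x_{k+1}-x_k\|\}.$$
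> 5. Reset the level:
> $$j_{k+1}:=\max\{i\le j:\ q_i(x_{k+1})=q_i(x_k)\}. \tag{6}$$

The perturbation in Step 4 exists because (3) is strict. The returned point is $(\nu,\varepsilon)$-stationary. All results below also hold if Step 1 always uses $g^{\rm s}$.

*Remark 5.1.* Suppose that $f$ is only locally Lipschitz and definable on balls, that $\{f\le f(x_0)\}$ is bounded, and that $\varepsilon\le1/2$. Choose a ball containing the $3$-neighborhood of this level set, and a Lipschitz constant $L\ge\Delta$ on that ball. Then $\varepsilon_0\le2$, so the method never leaves the ball. Composing $f$ with the projection onto the ball reduces this case to Assumption 2.1.

### 5.1 Complexity analysis

The analysis uses only the following properties of the iterates.

**Definition 5.1.** Let $\kappa\in(0,1]$. A finite or infinite sequence $(x_k,j_k)$ with $j_0=0$ is an *admissible run* if each iteration, with $j=j_k$, has one of three types.

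- *Null:* $(x_{k+1},j_{k+1})=(x_k,j)$.
- *Reduction:* $\rho_{\varepsilon_j}(x_k)\le\nu_j$. The run stops if $j=J$, and otherwise $(x_{k+1},j_{k+1})=(x_k,j+1)$.
- *Serious:* $j_{k+1}$ is given by (6), and

$$f(x_{k+1})\le f(x_k)-(\nu_j-\eta)\max\{\|x_{k+1}-x_k\|,\ \kappa\varepsilon_j\}. \tag{7}$$

Since $c\nu_j\ge\nu_j-\eta$, every run of Algorithm 1 is admissible with $\kappa=\gamma/3$.

Fix an admissible run. A *phase of level $j$* is a nonempty set of the form

$$\{k:\ j_k\ge j,\ q_j(x_k)=q\},\qquad q\in\mathbb Z.$$

There is one phase of level $0$. Each phase of level $j+1$ lies in exactly one phase of level $j$, and each phase of level $j$ contains at most two phases of level $j+1$. The phases therefore form a binary tree of depth at most $J$. We shall show that its size is polynomial in $J$.

**Lemma 5.1.** *Let $P$ be a phase of level $j$.*

1. *$P$ consists of consecutive integers, and for $k,l\in P$,*
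$$(\nu_j-\eta)\|x_k-x_l\|\le|f(x_k)-f(x_l)|\le L\varepsilon_j. \tag{8}$$
2. *If $j\ge1$, then $p(x_k,\varepsilon_j)\le\nu_j-4\eta$ for all $k\in P$.*

*Proof.* 1. The sequence $q_j(x_k)$ is nondecreasing. If $k\in P$ and $q_j(x_{k+1})=q_j(x_k)$, then $j_{k+1}\ge j$ for all three types of iteration. Hence $P$ consists of consecutive integers. All its iterations have level at least $j$, so summing (7) gives the first inequality in (8). The second follows from the definition of $q_j$.

2. Let $l$ be the first element of $P$. Since $j\ge1$, we have $l\ge1$. Suppose that iteration $l-1$ is null or serious. Then $j_{l-1}\ge j_l\ge j$, and $q_{j_l}$ takes the same value at $x_{l-1}$ and $x_l$. So does $q_j$, and therefore $l-1\in P$, a contradiction.

Thus iteration $l-1$ is a reduction. Its level is $j-1$, because $l-1\notin P$. Consequently,

$$\rho_{2\varepsilon_j}(x_l)\le\nu_{j-1}=\nu_j-4\eta.$$

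Since $\nu_j-\eta\ge\nu/4$, (8) shows that $z=x_l$ is feasible in the definition of $p(x_k,\varepsilon_j)$ for every $k\in P$. ∎

The next lemma is the comparison of slopes described in the introduction. Its bound does not depend on $j-i$.

**Lemma 5.2.** *There is a constant $K_4$ with the following property. Let $P$ be a phase of level $i$, and let $i\le j\le J$. Then at most $K_4J^{n+1}$ phases of level $j$ inside $P$ contain an index $k$ with*

$$p(x_k,\varepsilon_j)\le\nu_i-3\eta. \tag{9}$$

*Proof.* Put $\tau:=\nu_i-3\eta$, so that $\eta\le\tau<\nu$. For each $k\in P$ satisfying (9), choose $z_k$ with

$$\rho_{2\varepsilon_j}(z_k)\le\tau,\qquad\|z_k-x_k\|\le4L\varepsilon_j/\nu,\qquad|f(z_k)-f(x_k)|\le L\varepsilon_j.$$

Corollary 4.2 covers the points $z_k$ by at most $K_2(8J)^n$ sets. If $z_k$ and $z_l$ lie in the same set, then

$$\begin{aligned}|f(x_k)-f(x_l)|&\le2L\varepsilon_j+(\nu_i-2\eta)\|z_k-z_l\|+2K_1L\varepsilon_j\\&\le(\nu_i-2\eta)\|x_k-x_l\|+(2K_1+10)L\varepsilon_j\\&\le\frac{\nu_i-2\eta}{\nu_i-\eta}\,|f(x_k)-f(x_l)|+(2K_1+10)L\varepsilon_j .\end{aligned}$$

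The last line uses (8) for $P$. Since $(\nu_i-\eta)/\eta\le8J$, we obtain

$$|f(x_k)-f(x_l)|\le8J(2K_1+10)L\varepsilon_j.$$

Each covering set thus accounts for at most $8J(2K_1+10)+2$ values of $q_j(x_k)$. A phase of level $j$ is determined by this value. ∎

**Lemma 5.3.** *There is a constant $C$ such that every admissible run has at most $J^C$ phases.*

*Proof.* Call a level $l\in\{1,\dots,J-1\}$ *steep* for $x$ if

$$p(x,\varepsilon_{l+1})-p(x,\varepsilon_l)>\eta/J.$$

Apply Lemma 4.2 with $\delta=1/(8J^2)$. The steep levels of any point form at most $K_3$ blocks of consecutive integers, and their total number is at most

$$b:=K_3\big(1+K_3\log_2(8J^2)\big).$$

For each phase $P$ of level $j\ge1$, choose an index $k\in P$. Let $A$ be the set of levels in $\{1,\dots,j-1\}$ that are steep for $x_k$, and call $(j,A)$ the *type* of $P$. Each block is specified by its endpoints, so there are at most $J^{2K_3+1}$ types.

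Fix a type $(j,A)$. For a phase $P$ of this type, let $P_1\supset\dots\supset P_j=P$ be the phases of levels $1,\dots,j$ that contain it. We count the possibilities for $P$ by moving down this chain. There are at most two choices for $P_1$. If $l\in A$, there are at most two choices for $P_{l+1}$ once $P_l$ is known.

The set $\{1,\dots,j-1\}\setminus A$ consists of at most $K_3+1$ maximal blocks. Let $\{i,\dots,i'-1\}$ be one of them. The chosen index $k$ belongs to both $P_i$ and $P_{i'}$. No level of the block is steep for $x_k$, so Lemma 5.1 gives

$$p(x_k,\varepsilon_{i'})\le p(x_k,\varepsilon_i)+(i'-i)\frac\eta J\le\nu_i-3\eta.$$

By Lemma 5.2, there are at most $K_4J^{n+1}$ choices for $P_{i'}$ once $P_i$ is known.

The number of phases is therefore at most

$$1+J^{2K_3+1}\cdot2^{\,b+1}\cdot\big(K_4J^{n+1}\big)^{K_3+1}.$$

Since $2^b=2^{K_3}(8J^2)^{K_3^2}$ and $J\ge2$, this is at most $J^C$ for a constant $C$. ∎

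We can now prove the main result.

**Theorem 5.1.** *Under Assumption 2.1, there is a constant $C$, depending only on $\mathcal F$, such that every admissible run has at most $J^C$ reductions and at most*

$$\frac{5L}{\kappa\nu}\,J^C$$

*serious iterations. In particular, Algorithm 1 makes at most $15LJ^C/(\gamma\nu)$ serious iterations, whatever the sample size and the sampled points.*

*Proof.* A reduction at level $j<J$ in iteration $k$ makes $k+1$ the first element of a phase of level $j+1$. Distinct reductions give distinct phases. There is at most one reduction at level $J$, and we assign it to the phase of level $0$. So the number of reductions is at most the number of phases.

Assign each serious iteration $k$ to the phase of level $j_k$ that contains it. By (7), an iteration assigned to a phase of level $j$ lowers $f$ by at least $\kappa\nu\varepsilon_j/4$. By (8), that phase receives at most $1+4L/(\kappa\nu)\le5L/(\kappa\nu)$ iterations. Lemma 5.3 completes the proof. ∎

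### 5.2 Further results

We first count the null iterations of Algorithm 1. The point is that the probability of a non-null iteration has a lower bound that is the same at all levels.

**Theorem 5.2.** *Let $m\ge3n+1$. There is a number $C'$, depending only on $\mathcal F$, $m$ and $\gamma$, such that the expected total number of iterations of Algorithm 1 is at most $(JL/\nu)^{C'}$. In particular, the algorithm returns a $(\nu,\varepsilon)$-stationary point with probability 1.*

*Proof.* Put $\alpha:=\eta/L=\nu/(8JL)\le1/16$. By Theorem 5.1, it suffices to show that, given the past, each iteration is non-null with probability at least a fixed power of $\alpha$.

Fix $x=x_k$ and $j=j_k$. Put $\delta:=\alpha^4/(8\sqrt n)$ and $\zeta:=\gamma\alpha/48$. Partition $B(0,L)$ into $N\le(3\sqrt n/\delta)^n$ Borel cells of diameter at most $\delta L$. Call a cell *heavy* if a sampled gradient falls into it with probability at least

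$$\beta:=\frac{\alpha\zeta^n}{16N}.$$

Since $N\beta<1$, heavy cells exist. Let $H$ be the closed convex hull of $\nabla f(x)$ and the heavy cells.

The shortest element of $H$ is a convex combination of $\nabla f(x)$ and at most $n+1$ points from the closures of heavy cells. Each of the $2n$ coordinate extrema of $H$ is attained at $\nabla f(x)$ or in the closure of a heavy cell. List these cells, with repetitions, and extend the list to $m$ heavy cells. With probability at least $\beta^m$, the $i$-th sampled gradient lies in the $i$-th cell for every $i$. We show that the iteration is not null on this event.

We may assume that $\|g_k\|>\nu_j\ge8\eta$. Let $H'$ be $H$ if the QP was solved, and the smallest coordinate box containing $H$ otherwise. Let $g'$ be the shortest element of $H'$. In both cases $g_k\in H'$ and $\|g_k\|\le\|g'\|+\sqrt n\,\delta L$. Since $\langle\xi,g'\rangle\ge\|g'\|^2$ for all $\xi\in H'$, we have

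$$\|g_k-g'\|^2\le\|g_k\|^2-\|g'\|^2\le2\sqrt n\,\delta L^2=\alpha^4L^2/4.$$

For $\xi\in H$ it follows that

$$\langle\xi,g_k\rangle\ge\|g'\|^2-L\|g_k-g'\|\ge\|g_k\|^2-\eta^2,$$

and hence $\langle\xi,d_k\rangle\le-\|g_k\|+\eta/8$.

Unless it accepts a step earlier, the line search tries some $t\in(\gamma\varepsilon_j/3,\varepsilon_j/3]$. Let $u$ be uniform in $B(0,\zeta\varepsilon_j)$. For $0\le s\le t$, the point $x+u+sd_k$ is uniform in a subset of $B(x,\varepsilon_j)$ of relative volume $\zeta^n$. Its gradient therefore lies outside the heavy cells with probability at most $N\beta\zeta^{-n}=\alpha/16$. Thus

$$\begin{aligned}f(x+td_k)-f(x)&\le2L\zeta\varepsilon_j+\int_0^t\mathbb E_u\langle\nabla f(x+u+sd_k),d_k\rangle\,ds\\&\le\frac{t\eta}8+t\Big(-\|g_k\|+\frac\eta8+\frac{2L\alpha}{16}\Big)=-t\Big(\|g_k\|-\frac{3\eta}8\Big).\end{aligned}$$

Since $(1-c)\|g_k\|>\eta/2$, the step satisfies (3). Finally, $\beta^m$ is at least a power of $\alpha$ whose exponent depends only on $n$, $m$ and $\gamma$. ∎

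The power of $L/\nu$ in Theorem 5.2 is large. Choosing the sample points adaptively reduces it to one and also removes the QP. We combine a cutting-plane search for the direction, as in [9], with a bisection of the kind analyzed in [18]. An *oracle call* at $y$ returns $f(y)$ and an arbitrary element of $\partial f(y)$.

**Theorem 5.3.** *There is a deterministic method which, given $x_0,\varepsilon,\nu,L,\Delta$, returns a $(\nu,\varepsilon)$-stationary point after at most*

$$\frac L\nu\,\log_2^2\Big(\frac{2L}\nu\Big)\,J^{C''}$$

*oracle calls, where $C''$ is a constant. The method uses no knowledge of $\mathcal F$, and it finds its directions by bisections and ellipsoid updates only.*

*Proof.* We generate an admissible run with $\kappa=1$ and no null iterations, using $O(\log^2(L/\eta))$ calls per iteration. The claim then follows from Theorem 5.1.

At a point $x$ and level $j$, put $\tau:=\nu_j-\eta/2$ and

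$$T:=\{d\in B(0,1):\ \langle\xi,d\rangle\le-\tau\ \text{ for all }\xi\in\partial_{\varepsilon_j}f(x)\}.$$

Suppose that $\rho_{\varepsilon_j}(x)>\nu_j$. Then some unit vector $d^*$ satisfies $\langle\xi,d^*\rangle\le-\nu_j$ for all $\xi\in\partial_{\varepsilon_j}f(x)$. Hence $T$ contains the ball $B((1-r)d^*,r)$, where $r:=\eta/(4L)$.

Run the central-cut ellipsoid method for $T$, starting from $B(0,1)$. Each cut takes $O(n^2)$ arithmetic operations and multiplies the volume by at most $e^{-1/(2n+2)}$ [15]. At the current center $d$, proceed as follows.

- If $\|d\|>1$, cut with the normal $d$.
- If $\|d\|\le1$ and $f(x+\varepsilon_jd)\le f(x)-(\nu_j-\eta)\varepsilon_j$, make a serious iteration to $x+\varepsilon_jd$.
- Otherwise, find a subgradient $\xi$ on the segment $[x,x+\varepsilon_jd]$ with $\langle\xi,d\rangle>-\tau$. If $\xi=0$, make a reduction. If not, cut with the normal $\xi$.

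All cuts preserve $T$. If more than $2n(n+1)\ln(1/r)$ cuts are made, then $T$ contains no ball of radius $r$. In that case $\rho_{\varepsilon_j}(x)\le\nu_j$, and we make a reduction.

It remains to find $\xi$ in the third case. The function

$$\phi(t):=\frac{f(x+t\varepsilon_jd)}{\varepsilon_j}+\tau t$$

is $2L$-Lipschitz and satisfies $\phi(1)-\phi(0)>\eta/2$. Query $t=0$ and $t=1$. Then repeatedly query the midpoint of the current interval and keep a half on which $\phi$ has the larger increment. Stop as soon as the oracle returns a suitable $\xi$.

Let $Z$ be the set of $t\in[0,1]$ such that some $\xi\in\partial f(x+t\varepsilon_jd)$ satisfies $\langle\xi,d\rangle\le-\tau$. Until we stop, all queried values of $t$ lie in $Z$. By Lemma 2.2, $\phi'\le0$ almost everywhere on $Z$. By uniform finiteness, $[0,1]\setminus Z$ has at most $K$ components, where $K$ is a constant.

If the discarded half is contained in $Z$, the retained increment does not decrease. Otherwise the retained increment is at least half the previous one, and the interior of the discarded half contains a component of $[0,1]\setminus Z$. The second case occurs at most $K$ times. After $i$ unsuccessful bisections we therefore have

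$$2^{-K}\eta/2\le2L\cdot2^{-i}.$$

So $\xi$ is found within $O(\log(L/\eta))$ calls. ∎

For general Lipschitz functions, getting close to a point with a small Clarke subgradient requires exponentially many evaluations in the dimension [21]. In our setting, this stronger goal costs only a constant factor more than the bounds above.

**Corollary 5.1.** *Suppose also that $X:=\{f\le f(x_0)\}$ is bounded. There is an exponent $N$, depending on $f$ and $X$, such that the following holds for all sufficiently small $\delta$ and all $\nu\in[\delta,L]$. When run with $\varepsilon=\delta^N$, the methods of Theorems 5.2 and 5.3 return a point within distance $\delta$ of some $y$ with*

$$\operatorname{dist}(0,\partial f(y))\le2\nu.$$

*They make $O(\nu^{-1}\log^C(1/\delta))$ serious iterations, with an implied factor independent of $\nu$ and $\delta$.*

*Proof.* Let $w(r)$ be the supremum of the distance from $(x,g)$ to the graph of $\partial f$, taken over $x\in X$ and $g\in\partial_rf(x)$. By compactness and the closed graph property, $w(r)\to0$ as $r\downarrow0$. Moreover, $w$ is definable and nondecreasing.

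Apply polynomial boundedness to the function $t\mapsto1/\sup\{r\le1:w(r)\le1/t\}$. This gives $w(\delta^N)\le\delta$ for some $N$ and all small $\delta$. At the returned point $x$, take $g\in\partial_\varepsilon f(x)$ with $\|g\|\le\nu$. A pair $(y,\xi)$ in the graph of $\partial f$ within distance $\delta$ of $(x,g)$ has $\|\xi\|\le2\nu$. Finally, $J=O(\log(1/\delta))$. ∎

## 6 Worst-case examples

### 6.1 Example 1. The original methods

The first example is a zigzag of the kind studied by Asl and Overton [1].

**Proposition 6.1.** *Let $c,\gamma\in(0,1)$ and $L>\nu$. There is a weighted $\ell_1$ norm $f$ on $\mathbb R^2$, with Lipschitz constant $L$, such that the following holds. For every sufficiently small $\varepsilon$, there is a starting point with $f(x_0)\le4L$ from which GS and GSI, with fixed $\varepsilon,\nu$ and $\bar t=1$, make $\Omega(1/\varepsilon)$ serious iterations. The implied factor depends only on $c$ and $\gamma$.*

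*Proof.* Choose $s\in(c,1)$ so close to $c$ that $s-(1-s)(1-\gamma)<c$. Let

$$f(u,v):=L\big(\sqrt s\,|u|+\sqrt{1-s}\,|v|\big).$$

Let $t_*$ be the smallest of $1,\gamma,\gamma^2,\dots$ for which $h:=t_*\sqrt{1-s}/2$ exceeds $\varepsilon$. Then $2\varepsilon<t_*\le2\varepsilon/(\gamma\sqrt{1-s})$. Start from $(3,h)$.

Suppose that $x=(u,v)$ has $u\ge2$ and $|v|=h$. Then $f$ is affine on $B(x,\varepsilon)$, so both methods use $g=\nabla f(x)$, whose norm is $L$. For $t_*\le t\le1$,

$$f(x+td)-f(x)=-Lt\big[s-(1-s)(1-t_*/t)\big].$$

The bracket is less than $c$ for $t\ge t_*/\gamma$, and it equals $s>c$ for $t=t_*$. So the accepted step is $t_*$. It replaces $v$ by $-v$ and lowers $u$ by $t_*\sqrt s$. This happens at least $1/t_*$ times. ∎

For $L=2\nu$, the count has the order $f(x_0)/(\nu\varepsilon)$ of the bound in [23]. On the same function, Algorithm 1 makes $O(\log^C(1/\varepsilon))$ serious iterations.

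Starting GS or GSI with larger radii and tolerances does not help. If $L$ lies between the final tolerance and the preceding one, all earlier stages end at $x_0$.

### 6.2 Example 2. The dependence on the tolerance

**Proposition 6.2.** *Let $0<\nu\le1/8$ and $0<\varepsilon\le\nu/2$. Consider the coercive, semialgebraic, $2$-Lipschitz function*

$$f(z):=\big|\,\|z\|-1\big|+4\nu z_1,\qquad z\in\mathbb R^2.$$

*Every polygonal path from $(0,1)$ to a $(\nu,\varepsilon)$-stationary point, along which $f$ is nonincreasing, has at least $1/(96\nu)$ segments.*

*Proof.* Put $a:=4\nu\le1/2$ and $h(z):=|\|z\|-1|$. Along the path we have $f\le0$. Hence $h(z)\le\|z\|/2$ and $2/3\le\|z\|\le2$.

Parametrize a segment of length $\ell$ by arc length, and let $\varphi(t)$ be the norm of the moving point. Then $\varphi''=(1-\varphi'^2)/\varphi\ge0$, and $\varphi''\ge3/8$ wherever $|\varphi'|\le a$. So $\{|\varphi'|\le a\}$ is an interval of length at most $6a$.

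Almost everywhere on the segment, $|h'|=|\varphi'|$, and $h'\le a$ because $f$ is nonincreasing. Thus $h'<-a$ almost everywhere outside that interval. The increment of $h$ over the segment is therefore at most $a(12a-\ell)$. Since $h$ starts at $0$ and is nonnegative, a path with $N$ segments has length at most $12aN$.

Now let $\|z-(0,1)\|\le1/2$. There is a unit vector $u\perp z$ with $u_1\ge\sqrt3/2$. A subgradient at a point $w\in B(z,\varepsilon)$ has the form $\xi=\lambda w/\|w\|+(a,0)$ with $|\lambda|\le1$. Since $\|w\|\ge1/4$ and $|\langle w,u\rangle|\le\varepsilon$,

$$\langle\xi,u\rangle\ge2\sqrt3\,\nu-4\varepsilon>\nu.$$

So $z$ is not $(\nu,\varepsilon)$-stationary. It follows that $12aN\ge1/2$. ∎

Goldstein's exact step moves a distance $\varepsilon_j$ against the shortest element of $\partial_{\varepsilon_j}f(x_k)$. Such steps produce admissible runs, and $f$ decreases along each of their segments. The functions in Proposition 6.2 form one semialgebraic family. Hence the power of $L/\nu$ in Theorem 5.1 cannot be lowered. The proposition concerns descent along segments and is not a lower bound for arbitrary oracle algorithms.

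## 7 Conclusion

The bound $O(1/(\nu\varepsilon))$ on the serious iterations of GS and GSI is sharp, but for semialgebraic functions the factor $1/\varepsilon$ comes from the way the parameters are managed. With radius resets, slowly increasing tolerances and an Armijo parameter close to one, it becomes a power of $\log(1/\varepsilon)$. This holds from any starting point and with no assumption on the stationary points. A deterministic version without quadratic subproblems has a total cost that is also nearly linear in $1/\nu$.

The exponent $C$ given by our proof is not explicit and may be large, and we have not tested the method numerically. We do not know whether a single factor $\log(1/\varepsilon)$ suffices, or whether Theorem 5.1 extends to o-minimal structures that are not polynomially bounded.
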